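\documentclass{amsart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\assign}{\leftarrow}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\CCxx}{\CC \llbracket x \rrbracket}
\newcommand{\fourier}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[Square roots and quotients by blocks of varying length]{Faster square roots and quotients of power series by blocks of varying length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M(n)$ be the cost of multiplying complex polynomials of degree less than $n$ by fast Fourier transforms. In the usual FFT cost model, with $M(n)/n$ asymptotically nondecreasing and unbounded, we compute the square root of a power series to order $n$ in time at most $(1.1356\ldots + o(1)) M(n)$, and the quotient of two power series in time at most $(1.6130\ldots + o(1)) M(n)$. The best earlier constants known to us are $1.25$ and $1.666\ldots$ respectively. The constant $1.25$ for the reciprocal is not improved.
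\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Newton's method reduces the square root, reciprocal and quotient of power series to a bounded number of multiplications of the same size. When multiplication is done by Fourier transforms, many transforms can be shared between these multiplications, and one asks how small the bound can be made. Bernstein \cite{bernstein} gives the early history of the question. Here we lower the constants for the \emph{square root} and the \emph{quotient}.

We work in $\CCxx$, with the radicand and the divisor having constant term $1$, and we count ring operations in $\CC$. We write $M(n)$ for the cost of an FFT-based product of two polynomials of degree less than $n$. All our bounds rest on two assumptions, stated precisely in Section \ref{sec:notation}: such a product costs as much as three transforms of length about $2n$, and $M(n)/n$ is asymptotically nondecreasing and unbounded.

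Harvey \cite{harvey} computed the square root in time $(4/3 + o(1)) M(n)$ and the reciprocal in time $(13/9 + o(1)) M(n)$. His algorithms cut each series into blocks of equal length and keep the transforms of the blocks for reuse, following Bernstein \cite{bernstein} and van der Hoeven \cite{vdh}. Sergeev \cite{sergeev} obtained the better constant $5/4$ for both operations, and we know of no later improvement. His technique, summarized in \cite{sergeev-note}, multiplies three blocks at once using transforms three times as long as a block, and gives blocks of double length to a series that occurs only in products of two factors. For the quotient, the best bound known to us is van der Hoeven's $(5/3 + o(1)) M(n)$ \cite{vdh}.

Our square root algorithm has the constant
\[ \tfrac{5}{12} \log \tfrac{748}{49} = 1.1356\ldots \]
(Theorem \ref{thm:sqrt}), where $\log$ is the natural logarithm. Like Sergeev's algorithms, it uses triple products. It has two further ingredients. First, the length of the transforms is fixed, but the length of a block depends on its position. Blocks that are multiplied together get longer along the series, and blocks that are recovered by inverse transforms get shorter. Second, the unknown changes partway through the computation. The square root requires one extra multiplication by a short polynomial, which can be applied to either the input or the output. We apply it to the output for the first five eighths of the coefficients and to the input for the rest.

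Blocks of unequal length are familiar from relaxed multiplication \cite{relax} and from convolution without delay \cite{gardner}. There the transform length grows with the block length, and the purpose is to deliver outputs early. Here the purpose is to reduce the number of transforms of a single length.

The same two ingredients give the constant $\frac{5}{12} \log 48 = 1.6130\ldots$ for the quotient (Theorem \ref{thm:quo}). For the reciprocal they give $1.3732\ldots$, which is below $13/9$ but above Sergeev's $5/4$, so the record for that operation stands.

Our bounds are asymptotic, and the error terms decay slowly; we make no claim about practical running times. The transform is used as a black box, and we do not assume that its cost has order $n \log n$. This is relevant because a recent preprint \cite{openai} computes exact complex Fourier transforms in $O(n (\log n)^{1-\delta})$ operations for a small $\delta > 0$.

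\section{Notation and complexity assumptions}
\label{sec:notation}

For $g \in \CC[x]$, let $\fourier_N(g) \in \CC^N$ be the vector of values of $g$ at the $N$th roots of unity. It determines $g \bmod x^N - 1$, and it turns products into componentwise products. Let $T(N)$ bound the cost of passing from $g \bmod x^N - 1$ to $\fourier_N(g)$, or back. Constants, including roots of unity, are given, and operations on indices are not counted. We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] There is an infinite set $S$ of positive integers, in which the ratio of consecutive elements tends to $1$, such that $T(2m) = (1/3 + o(1)) M(m)$ for $m \in S$.
\item[(A2)] We have $M(n) = (1 + o(1))\, n \lambda(n)$ for some nondecreasing unbounded function $\lambda \geq 1$.
\end{itemize}
Assumption (A1) is that of \cite[\S 2]{harvey}. Assumption (A2) holds, for example, if $M(n) \sim c\, n \log n$; a similar condition is imposed in \cite{sergeev-note}. Newton's method computes a square root or reciprocal to order $k$ with a bounded number of multiplications at each of the lengths $\lceil k/2^i \rceil$ (see \cite{bernstein}). By (A2) this costs $O(k \lambda(k))$.

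An \emph{interval} is a set of consecutive integers, and $[u,v)$ denotes $\{u, \ldots, v-1\}$. For $f = \sum f_i x^i$ and an interval $I$, put
\[ f_I = \sum_{i \in I} f_i x^i. \]
Note that the exponents are not shifted. If $|I| \leq N$, then reducing $f_I$ modulo $x^N - 1$ only rearranges its coefficients, so $\fourier_N(f_I)$ costs $T(N)$. We write $\ord f$ for the least exponent occurring in $f$, with $\ord 0 = \infty$.

The algorithms depend on the target precision $n$, the transform length $N$, and an auxiliary integer $r$. These always satisfy
\begin{equation}
\label{eq:params}
 r \geq 10, \qquad N \geq r, \qquad r^2 N/2 \leq n \leq r^2 N.
\end{equation}
In particular $n \geq 50 N$ and $N/n \leq 1/r$. We put $L = (1 - 2/r) N$, so that $L \geq 8$. Implied constants are independent of $n$, $N$ and $r$.

\section{Multiplication by blocks of varying length}
\label{sec:blocks}

Suppose that we want the coefficients of $A_I A'_{I'}$ in an interval $J$. A cyclic convolution of length $N$ delivers them if $|I| + |I'| + |J| \leq N$. This inequality is needed only when $\min I + \min I' \leq \max J$, since otherwise the product does not reach $J$. So we may let $|I|$ and $|I'|$ grow linearly with their positions, provided that $|J|$ shrinks at the same rate.

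Let $1/6 \leq \alpha \leq 2/5$ and $3/5 \leq \beta \leq 5/6$. A nonempty interval $I \subseteq [0,n)$ is an \emph{input block of type $\alpha$}, and a nonempty interval $J \subseteq [0,n)$ is an \emph{output block of type $\beta$}, if respectively
\[ |I| \leq L \Bigl( \alpha + \frac{2}{5} \cdot \frac{\min I}{n} \Bigr), \qquad
   |J| \leq L \Bigl( \beta - \frac{2}{5} \cdot \frac{\min J}{n} \Bigr). \]
The corresponding \emph{length functions} are $\ell(t) = \alpha + 2t/5$ and $\ell(t) = \beta - 2t/5$. For $0 \leq t \leq 1$ their values lie between $1/6$ and $5/6$. In particular, every block has fewer than $N$ elements.

Given $0 \leq u < v \leq n$ and a length function $\ell$, we partition $[u,v)$ into intervals $[t_j, t_{j+1})$ by the rule
\[ t_0 = u, \qquad t_{j+1} = \min\bigl(v,\; t_j + \lfloor L\, \ell(t_j/n) \rfloor\bigr), \]
stopping on reaching $v$. Every step advances, since $L/6 > 1$. The resulting partition into input blocks of type $\alpha$ is denoted by $\II_\alpha[u,v)$, and that into output blocks of type $\beta$ by $\JJ_\beta[u,v)$.

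\begin{lem}
\label{lem:count}
The partition of $[u,v)$ with length function $\ell$ has
\[ \frac{n}{N} \int_{u/n}^{v/n} \frac{dt}{\ell(t)} + O(r) \]
blocks. In particular it has $O(r^2)$ blocks.
\end{lem}
\begin{proof}
Every block except the last has length
\[ L\, \ell(t_j/n) + O(1) = N \ell(t_j/n) (1 + O(1/r)). \]
For $t_j/n \leq t \leq t_{j+1}/n$ we have $\ell(t) = \ell(t_j/n)(1 + O(1/r))$, because $N/n \leq 1/r$ and $\ell \geq 1/6$. Such a block therefore contributes $(N/n)(1 + O(1/r))$ to the integral. The last block contributes $O(N/n)$. Summing, and using $n/N \leq r^2$, gives the result.
\end{proof}

We say that a polynomial $A$ is \emph{prepared with type $\alpha$} if it is written as $\sum_I A_I$, over $O(r^2)$ disjoint input blocks $I$ of type $\alpha$, and all the $\fourier_N(A_I)$ are known.

A polynomial $P$ is \emph{short} if $\deg P < 6N$. We cut short polynomials much more finely, into the pieces $P_D$ with $D = [jd, (j+1)d)$ and $d = \lfloor N/r \rfloor$. A short polynomial is \emph{prepared} if the transforms $\fourier_N(P_D)$ of its $O(r)$ pieces are known. The algorithms perform on the order of $r^2$ transforms, so preparing a bounded number of short polynomials has negligible cost. The next lemma shows that a short factor can then be included in any product without a further transform.

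\begin{lem}
\label{lem:product}
Let $J$ be an output block of type $\beta$. Let $E$ be a linear combination of at most six terms, each of one of the forms
\[ P A \quad \text{with } \alpha + \beta \leq 1, \qquad \text{or} \qquad P A A' \quad \text{with } \alpha + \alpha' + \beta \leq 1, \]
where $P$ is a prepared short polynomial and $A$, $A'$ are prepared with types $\alpha$, $\alpha'$. Then $E_J$ can be computed in time $T(N) + O(r^5 N)$.
\end{lem}
\begin{proof}
Expand a term $PAA'$ into its $O(r^5)$ products $P_D A_I A'_{I'}$. The exponents of such a product lie in the interval $K = D + I + I'$. If $K$ misses $J$, discard the product. Otherwise
\[ \min I + \min I' \leq \min K \leq \max J < \min J + N, \]
and so
\begin{align*}
 |I| + |I'| + |J|
  & \leq L \Bigl( \alpha + \alpha' + \beta + \frac{2}{5} \cdot \frac{\min I + \min I' - \min J}{n} \Bigr) \\
  & \leq (1 - 2/r)(1 + 1/r) N \leq N - N/r.
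\end{align*}
Since $|D| \leq N/r$, we get $|K| + |J| \leq N$. The intervals $K$ and $J$ meet, so their union is an interval with at most $N$ elements. Hence no element of $K$ is congruent modulo $N$ to a different element of $J$. A term $PA$ is treated in the same way, with $I'$ and $\alpha'$ omitted.

Let $E'$ be the linear combination of all the products that were not discarded. Then $E'_J = E_J$. By the previous paragraph, for each $j \in J$ the coefficient of $x^j$ in $E'$ equals the coefficient of $x^{j \bmod N}$ in $E' \bmod x^N - 1$. We obtain $\fourier_N(E')$ from the known transforms in $O(r^5 N)$ operations, and one inverse transform then yields $E_J$.
\end{proof}

\begin{rem}
Keeping only the part of a cyclic convolution that is unaffected by wraparound is the idea behind the middle product \cite{hqz}, and Lemma \ref{lem:product} is a variant of \cite[Lemma 1]{harvey}. In that lemma all blocks have length $N/2$, and their boundaries must be aligned. Ours needs no alignment, which is what allows the lengths to vary.
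\end{rem}

\section{Square root}
\label{sec:sqrt}

Let $f \in \CCxx$ with $f = 1 \bmod x$, and let $g = f^{1/2}$ be the root with constant term $1$. Put
\[ p = g \bmod x^{2N}, \qquad h = (2p)^{-1} \bmod x^{2N}, \qquad e = 2ph - 1, \]
so that $\ord e \geq 2N$. Let $\tau = \lfloor 5n/8 \rfloor$. Since $h$ is invertible in $\CCxx$, we may define
\[ z = \frac{g - p}{h} \bmod x^\tau, \qquad w = g - p - hz. \]
Then $g = p + hz + w$, with $\ord z \geq 2N$ and $\ord w \geq \tau$. Squaring gives
\begin{equation}
\label{eq:square}
 f = p^2 + (1+e) z + h^2 z^2 + 2pw + 2hzw + w^2.
\end{equation}
Reducing \eqref{eq:square} modulo $x^\tau$ yields an equation for $z$, and multiplying \eqref{eq:square} by $h$ yields one for $w$:
\begin{align}
 z & = f - p^2 - ez - h^2 z^2 \bmod x^\tau, \label{eq:z} \\
 w & = hf - hp^2 - h(1+e) z - h^3 z^2 - ew - 2h^2 zw - hw^2. \label{eq:w}
\end{align}
On the right side of each equation, the unknown is always multiplied by a series of order at least $2N$. Its coefficients can therefore be found one block at a time.

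In \eqref{eq:z} the series $f$ needs no transform, but afterwards we must compute $hz$. This is cheap near the start, where the blocks of $z$ are short and leave room for long output blocks. In \eqref{eq:w} the unknown needs no further treatment, but $f$ must be transformed. This is cheap near the end, where the output blocks are short and leave room for long blocks of $f$. Algorithm \ref{algo:sqrt} switches at the point where the two costs per coefficient agree. Its loops run through the blocks from left to right.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{$n$, $N$, $r$ satisfying \eqref{eq:params} \newline
$f \in \CCxx$, $f = 1 \bmod x$ \newline
$p = f^{1/2} \bmod x^{2N}$ and $h = (2p)^{-1} \bmod x^{2N}$}
\KwOut{$f^{1/2} \bmod x^n$}
\BlankLine
$\tau \assign \lfloor 5n/8 \rfloor$, \ $e \assign 2ph - 1$, \ $z^* \assign 0$, \ $w^* \assign 0$\;
Compute $p^2$; compute and prepare $e$, $h$, $h^2$, $h^3$, $h(1+e)$\nllabel{line:short}\;
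\For{$J \in \JJ_{2/3}[2N, \tau)$}{
  $z_J \assign (f - p^2)_J - (e z^* + h^2 (z^*)^2)_J$\nllabel{line:z}\;
  \For{$I \in \II_{1/6}[2N, \tau)$ with $\max I \in J$}{
    Compute $\fourier_N(z_I)$; \ $z^* \assign z^* + z_I$\nllabel{line:z-fwd}\;
  }
}
Prepare $\bar f = f_{[\tau - 2N, n)}$ using $\II_{1/3}[\tau - 2N, n)$\nllabel{line:f}\;
\For{$J \in \JJ_{2/3}[\tau, n)$}{
  $w_J \assign (h \bar f - h(1+e) z - h^3 z^2 - e w^* - 2h^2 z w^* - h (w^*)^2)_J$\nllabel{line:w}\;
  \For{$I \in \II_{1/6}[\tau, n)$ with $\max I \in J$}{
    Compute $\fourier_N(w_I)$; \ $w^* \assign w^* + w_I$\nllabel{line:w-fwd}\;
  }
}
\For{$J \in \JJ_{5/6}[2N, \tau + 2N)$}{
  Compute $(hz)_J$\nllabel{line:post}\;
}
\Return{$p + hz + w^*$}\;
\caption{Square root}
\label{algo:sqrt}
\end{algorithm}

\begin{prop}
\label{prop:sqrt}
Algorithm \ref{algo:sqrt} computes $f^{1/2} \bmod x^n$ in time at most
\[ \Bigl( \kappa \frac{n}{N} + O(r) \Bigr) T(N) + O(M(N) + r^5 n), \qquad \kappa = \frac52 \log \frac{748}{49}. \]
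\end{prop}
\begin{proof}
Consider line \ref{line:z} for a block $J$, and suppose that the coefficients of $z$ below $\min J$ have been computed correctly. At this point $z^*$ is the sum of the $z_I$ over the blocks $I \in \II_{1/6}[2N,\tau)$ with $\max I < \min J$. The first block not included contains $\min J$ and has fewer than $N$ elements. Thus $\ord(z - z^*) > \min J - N$. As $e$, $z$ and $z^*$ all have order at least $2N$, the difference
\[ (ez + h^2 z^2) - (e z^* + h^2 (z^*)^2) = (z - z^*)\bigl(e + h^2 (z + z^*)\bigr) \]
has order greater than $\min J + N$, and so has no terms in $J$. By \eqref{eq:z}, line \ref{line:z} computes $z_J$ correctly. Each $z_I$ in line \ref{line:z-fwd} is then completely known. When the first loop ends we have $z^* = z$, so $z$ is prepared with type $1/6$.

Next consider line \ref{line:w}. Since $\deg hp^2 < 6N \leq \tau$, the term $hp^2$ of \eqref{eq:w} contributes nothing in $J$. Since $\deg h < 2N$, we have $(hf)_J = (h \bar f)_J$. As before, $\ord(w - w^*) > \min J - N$. Replacing $w$ by $w^*$ on the right side of \eqref{eq:w} changes it by
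\[ (w - w^*)\bigl(e + 2h^2 z + h(w + w^*)\bigr), \]
which again has order greater than $\min J + N$. So $w_J$ is correct, and the loop ends with $w^* = w \bmod x^n$. Finally, the exponents of $hz$ lie in $[2N, \tau + 2N) \subseteq [0,n)$, so line \ref{line:post} finds all of $hz$. The output is therefore $g \bmod x^n$.

We turn to the cost. The five polynomials prepared in line \ref{line:short} are short. They, and $p^2$, are computed in time $O(M(N))$, and preparing them takes $O(r)$ transforms. Lemma \ref{lem:product} applies to lines \ref{line:z}, \ref{line:w} and \ref{line:post}, because $z^*$, $z$ and $w^*$ are prepared with type $1/6$, the polynomial $\bar f$ is prepared with type $1/3$, and
\[ \tfrac16 + \tfrac16 + \tfrac23 = \tfrac13 + \tfrac23 = \tfrac16 + \tfrac56 = 1. \]
These lines are executed $O(r^2)$ times. Each execution costs one transform and $O(r^5 N)$ other operations, and the latter add up to $O(r^5 n)$.

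It remains to count blocks, using Lemma \ref{lem:count}. Moving an endpoint of an interval by $O(N)$ changes the main term in that lemma by $O(1)$. Up to an error $O(r)$, the number of transforms is therefore $n/N$ times the sum of the following integrals:
\begin{alignat*}{2}
 & \text{lines \ref{line:z-fwd} and \ref{line:w-fwd}:} \qquad & \int_0^1 \frac{dt}{1/6 + 2t/5} & = \frac52 \log \frac{17}{5}, \\
 & \text{lines \ref{line:z} and \ref{line:w}:} & \int_0^1 \frac{dt}{2/3 - 2t/5} & = \frac52 \log \frac{5}{2}, \\
 & \text{line \ref{line:f}:} & \int_{5/8}^1 \frac{dt}{1/3 + 2t/5} & = \frac52 \log \frac{44}{35}, \\
 & \text{line \ref{line:post}:} & \int_0^{5/8} \frac{dt}{5/6 - 2t/5} & = \frac52 \log \frac{10}{7}.
\end{alignat*}
Their sum is $\kappa$, since $\frac{17}{5} \cdot \frac{5}{2} \cdot \frac{44}{35} \cdot \frac{10}{7} = \frac{748}{49}$.
\end{proof}

\begin{thm}
\label{thm:sqrt}
Assume \textup{(A1)} and \textup{(A2)}. Given $f \in \CCxx$ with $f = 1 \bmod x$, one can compute $f^{1/2} \bmod x^n$ in time at most
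\[ \Bigl( \frac{5}{12} \log \frac{748}{49} + o(1) \Bigr) M(n) = (1.1356\ldots + o(1)) M(n). \]
\end{thm}
\begin{proof}
Take $r = \lfloor \min(\lambda(n), n)^{1/6} \rfloor$, and let $N$ be the least integer with $N/2 \in S$ and $N \geq n/r^2$. As $n \to \infty$ we have $r \to \infty$ and $N \geq n^{2/3} \geq r$. By (A1), $N = (1 + o(1)) n/r^2$. So \eqref{eq:params} holds for large $n$.

Compute $p$ and $h$ by Newton's method, in time $O(N \lambda(n))$, and run Algorithm \ref{algo:sqrt}. By (A1) and (A2),
\[ T(N) = (1/6 + o(1)) N \lambda(N/2) \leq (1/6 + o(1)) N \lambda(n). \]
Since $r = o(n/N)$, the transforms in Proposition \ref{prop:sqrt} cost at most
\[ (\kappa + o(1)) \frac{n}{N} \cdot (1/6 + o(1)) N \lambda(n) = (\kappa/6 + o(1)) M(n). \]
All the remaining work costs $O(N \lambda(n) + r^5 n) = O(n \lambda(n)/r) = o(M(n))$.
\end{proof}

\begin{rem}
Suppose instead that we use constant length functions, namely $1/3$ for both the input and the output blocks of $z$ and $w$, and $2/3$ for the blocks of $\bar f$ and $hz$. Then the integrals add up to $3 + 3 + 3/2$, and we recover Sergeev's constant $5/4$. The slope $2/5$ and the types used above were chosen to give a small constant with a simple closed form. We do not claim that they are optimal.
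\end{rem}

\begin{rem}
Let $f$ be a monic polynomial of degree $2n$. Harvey \cite[\S 4]{harvey} finds the monic $g$ of degree $n$ with $\deg(f - g^2) < n$, together with the remainder $f - g^2$, in time $(5/3 + o(1)) M(n)$. Theorem \ref{thm:sqrt}, applied to the reversal of $f$, gives all but one coefficient of $g$, and the last costs $O(n)$. The remainder can then be read off from $f - g^2 \bmod x^{N'} - 1$, where $N'$ is least with $N'/2 \in S$ and $N' \geq n$. This standard step costs $2T(N') + O(n) \leq (1/3 + o(1)) M(n)$, so the total is at most $(1.4689\ldots + o(1)) M(n)$.
\end{rem}

\section{Quotient}
\label{sec:quo}

Let $a, f \in \CCxx$ with $f = 1 \bmod x$, and let $q = a/f$. This time we put
\[ p = f \bmod x^{2N}, \qquad h = p^{-1} \bmod x^{2N}, \qquad e = ph - 1, \qquad \phi = f_{[2N, n)}, \]
so that $e$ and $\phi$ have order at least $2N$. Let $\tau = \lfloor n/2 \rfloor$, and write $q = hz + w$, where $z = q/h \bmod x^\tau$ and $\ord w \geq \tau$. Expanding $a = (p + \phi)(hz + w) \bmod x^n$ gives
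\[ a = (1+e) z + h \phi z + pw + \phi w \bmod x^n. \]
Reducing modulo $x^\tau$, or multiplying by $h$, we obtain
\begin{alignat}{2}
 z & = a - ez - h \phi z & & \bmod x^\tau, \label{eq:qz} \\
 w & = ha - h(1+e) z - h^2 \phi z - ew - h \phi w & & \bmod x^n. \label{eq:qw}
\end{alignat}
Algorithm \ref{algo:quo} solves these equations in turn. The main difference from the square root is that the two long factors in each product are now different series, and both must be transformed.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{$n$, $N$, $r$ satisfying \eqref{eq:params} \newline
$a, f \in \CCxx$, $f = 1 \bmod x$ \newline
$p = f \bmod x^{2N}$ and $h = p^{-1} \bmod x^{2N}$}
\KwOut{$a/f \bmod x^n$}
\BlankLine
$\tau \assign \lfloor n/2 \rfloor$, \ $e \assign ph - 1$, \ $z^* \assign 0$, \ $w^* \assign 0$\;
Compute and prepare $e$, $h$, $h^2$, $h(1+e)$\nllabel{line:q-short}\;
Prepare $\phi = f_{[2N,n)}$ using $\II_{1/5}[2N, n)$\nllabel{line:q-phi}\;
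\For{$J \in \JJ_{3/5}[0, \tau)$}{
  $z_J \assign a_J - (e z^* + h \phi z^*)_J$\nllabel{line:q-z}\;
  \For{$I \in \II_{1/5}[0, \tau)$ with $\max I \in J$}{
    Compute $\fourier_N(z_I)$; \ $z^* \assign z^* + z_I$\nllabel{line:q-z-fwd}\;
  }
}
Prepare $\bar a = a_{[\tau - 2N, n)}$ using $\II_{2/5}[\tau - 2N, n)$\nllabel{line:q-a}\;
\For{$J \in \JJ_{3/5}[\tau, n)$}{
  $w_J \assign (h \bar a - h(1+e) z - h^2 \phi z - e w^* - h \phi w^*)_J$\nllabel{line:q-w}\;
  \For{$I \in \II_{1/5}[\tau, n)$ with $\max I \in J$}{
    Compute $\fourier_N(w_I)$; \ $w^* \assign w^* + w_I$\nllabel{line:q-w-fwd}\;
  }
}
\For{$J \in \JJ_{4/5}[0, \tau + 2N)$}{
  Compute $(hz)_J$\nllabel{line:q-post}\;
}
\Return{$hz + w^*$}\;
\caption{Quotient}
\label{algo:quo}
\end{algorithm}

\begin{prop}
\label{prop:quo}
Algorithm \ref{algo:quo} computes $a/f \bmod x^n$ in time at most
\[ \Bigl( \kappa' \frac{n}{N} + O(r) \Bigr) T(N) + O(M(N) + r^5 n), \qquad \kappa' = \frac52 \log 48. \]
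\end{prop}
\begin{proof}
As in the proof of Proposition \ref{prop:sqrt}, we have $\ord(z - z^*) > \min J - N$ in line \ref{line:q-z}, and $\ord(w - w^*) > \min J - N$ in line \ref{line:q-w}. Using $z^*$ and $w^*$ in place of the unknowns changes the right sides of \eqref{eq:qz} and \eqref{eq:qw} by $(z - z^*)(e + h\phi)$ and $(w - w^*)(e + h\phi)$ respectively. These have no terms in $J$, since $\ord(e + h\phi) \geq 2N$. Also $(ha)_J = (h \bar a)_J$ in line \ref{line:q-w}. By induction, all the $z_J$ and $w_J$ are correct. The exponents of $hz$ lie in $[0, \tau + 2N) \subseteq [0,n)$, so the output is $q \bmod x^n$.

The polynomials in line \ref{line:q-short} are short, and that line costs $O(M(N))$ plus $O(r)$ transforms. Lemma \ref{lem:product} applies to lines \ref{line:q-z}, \ref{line:q-w} and \ref{line:q-post}, because
\[ \tfrac15 + \tfrac15 + \tfrac35 = \tfrac25 + \tfrac35 = \tfrac15 + \tfrac45 = 1. \]
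Apart from transforms, these lines cost $O(r^5 n)$ in total. By Lemma \ref{lem:count}, the number of transforms is, up to an error $O(r)$, equal to $n/N$ times the sum of the following quantities:
\begin{alignat*}{2}
 & \text{lines \ref{line:q-phi}, \ref{line:q-z-fwd} and \ref{line:q-w-fwd}:} \qquad & 2 \int_0^1 \frac{dt}{1/5 + 2t/5} & = \frac52 \log 9, \\
 & \text{lines \ref{line:q-z} and \ref{line:q-w}:} & \int_0^1 \frac{dt}{3/5 - 2t/5} & = \frac52 \log 3, \\
 & \text{line \ref{line:q-a}:} & \int_{1/2}^1 \frac{dt}{2/5 + 2t/5} & = \frac52 \log \frac43, \\
 & \text{line \ref{line:q-post}:} & \int_0^{1/2} \frac{dt}{4/5 - 2t/5} & = \frac52 \log \frac43.
\end{alignat*}
Their sum is $\kappa'$.
\end{proof}

\begin{thm}
\label{thm:quo}
Assume \textup{(A1)} and \textup{(A2)}. Given $a, f \in \CCxx$ with $f = 1 \bmod x$, one can compute $a/f \bmod x^n$ in time at most
\[ \Bigl( \frac{5}{12} \log 48 + o(1) \Bigr) M(n) = (1.6130\ldots + o(1)) M(n). \]
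\end{thm}
\begin{proof}
Choose $r$ and $N$ as in the proof of Theorem \ref{thm:sqrt}, compute $h$ by Newton's method, and run Algorithm \ref{algo:quo}. The estimates in that proof, applied to Proposition \ref{prop:quo}, bound the cost by $(\kappa'/6 + o(1)) M(n)$.
\end{proof}

\begin{rem}
The same bound holds for $\log f \bmod x^n$, which is obtained from $f'/f$ in $O(n)$ further operations.
\end{rem}

\begin{rem}
For the reciprocal we have $a = 1$, and we may take $\tau = 0$ and $z = 0$. Equation \eqref{eq:qw} becomes $w = h - ew - h\phi w \bmod x^n$, so lines \ref{line:q-a} and \ref{line:q-post} are not needed. The resulting constant is $\frac{5}{12} \log 27 = 1.3732\ldots$, which does not reach Sergeev's $5/4$. This method transforms all the blocks of $1/f$, whereas a final Newton step would need only the first half of them. However, that step multiplies three long factors, and we have not found a way to combine it profitably with blocks of varying length.
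\end{rem}

\end{document}
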